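# Sharp DoS Thresholds for Exponential Nash Equilibrium Seeking in Strongly Monotone Games under Cumulative Per-Channel Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which Denial-of-Service (DoS) attacks rule out exponential distributed Nash equilibrium (NE) seeking. The games are strongly monotone, with a Lipschitz pseudo-gradient of Hölder smoothness $r\ge1$ and known bounds. The players use slotted finite-bit channels on a strongly connected digraph and learn which of their transmissions were jammed. For every attack, the optimal worst-case number of correct digits at time $t$ is identified up to logarithmic factors. Every attack has a critical smoothness: exponential convergence is achievable above it and impossible below it.

When each channel may be jammed in at most $T_0+t/T_a$ of the first $t$ slots, this yields the exact duration threshold $T_a^*(r)$ on every digraph. For $r=1$ it equals the fractional packing number of directed cuts, which is at least the number $N$ of players. It tends to $1$ as $r\to\infty$, and on a directed cycle it equals $\sum_{j=0}^{N-1}r^{-j/(N-1)}$. The same threshold governs algorithms with unlimited messages and polynomially many gradient evaluations. The critical values themselves are left undecided.

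## I. Introduction

In distributed NE seeking, each player knows its own cost and must obtain all other information from its neighbors. An adversary who jams the channels can therefore delay the computation or prevent it. A designer needs to know whether such a failure is the fault of a particular algorithm or is unavoidable.

*Literature review:* Consensus-based gradient dynamics for NE seeking were developed in [2], [3]. Linear convergence is also known for time-varying graphs [4] and low-rate digital channels [5]. Feng and Hu [1] studied DoS attacks on a digraph, using frequency and duration constraints of the type in [6]. They obtained exponential convergence when attacks are rare enough and the time during which *any* channel is attacked is a small enough fraction of the total.

Attacks combined with delays were treated in [7]. The quantized scheme of [8] attains maximum resilience, in the sense that an attacker who violates its condition could deny every transmission. For consensus and stabilization, separate attacks on each channel appear in [9], [10], cumulative jamming budgets in [11], and data-rate bounds in [12]. Communication lower bounds for optimization over reliable channels are given in [13], [14].

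These NE seeking results are sufficient conditions, complemented by the fact that a silenced network cannot compute. They leave open the situation described in [1], where independent adversaries sleep to recover energy. Such adversaries can take turns. Every channel may then be open most of the time while the network is never connected. *The objective of this paper is to find the exact limit of exponential NE seeking against such attacks.*

The limit turns out to depend on the number of derivatives of the costs, and not on the condition number or the bit rate. For the games and slotted channels of Section III, the contributions are as follows.

1. For every attack, a weighted chain of cuts gives the optimal number of correct digits up to logarithmic factors. It also determines the critical smoothness of the attack (Theorem 1).
2. For cumulative per-channel budgets, the exact threshold $T_a^*(r)$ is obtained on every strongly connected digraph from the growth rate of a sequence of linear programs. Below the threshold and for $r>1$, the optimal error is a stretched exponential whose exponent is determined (Theorem 2).
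3. The threshold is evaluated on every such digraph for $r=1$ and as $r\to\infty$, and for all $r$ on cycles, paths and stars (Theorem 3). Under the game assumptions of [1] alone, a jamming fraction above $1/N$ per channel defeats exponential convergence, even on a complete graph. With enough smoothness, any fixed fraction below one is tolerated.

To our knowledge, these are the first matching bounds for NE seeking under attacks that leave every channel open a positive fraction of the time.

Several ingredients are classical. The algorithm combines piecewise Taylor encoding [15] with a synchronizer [17], and is related to quantized Newton methods [16]. The lower bound uses pointer chasing and round elimination [18], [19], cuts in time-expanded networks [20], and hidden local perturbations [21]. Geometric round-robin schedules are familiar from contract scheduling [22].

Section II collects preliminaries and Section III states the problem. Section IV contains the algorithm, the theorems and their proofs. Section V gives examples, and Section VI concludes.

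## II. Preliminaries

### A. Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $a^+=\max\{a,0\}$ and $[q]=\{0,\dots,q-1\}$. The letters $C,c$ denote positive constants that may change between occurrences. They may depend on the graph, the dimensions and the fixed parameters, but not on the time, the particular game or the particular attack.

### B. Smoothness and Information

Let $r\ge1$ and $m=\lceil r\rceil-1$. A map is *$r$-smooth with constant $M$* if its partial derivatives of order $m$ exist and are Hölder continuous with exponent $r-m$ and constant $M$. Thus $r=1$ means Lipschitz, and $r=2$ means that the Jacobian is Lipschitz.

**Lemma 1.** Let $Y_a$, $a\in[q]$, be independent and uniform on a finite set. Condition on an event of probability at least $p$, and let $d_a$ be the total variation distance of the conditional law of $Y_a$ from uniform. Then $2\sum_a d_a^2\le\ln(1/p)$.

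*Proof:* The conditional joint law has density at most $1/p$, so its relative entropy is at most $\ln(1/p)$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Pinsker's inequality gives the claim. ∎

### C. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N\ge2$ nodes and $E$ channels. Channel $(u,v)$ carries information from $u$ to $v$.

**Assumption 1.** $\mathcal G$ is strongly connected.

For $\emptyset\ne S\subsetneq\mathcal V$, the *cut* $\partial S$ is the set of channels leaving $S$. Define

$$\nu=\min\Big\{\sum_e\xi_e:\ \xi\ge0,\ \sum_{e\in\partial S}\xi_e\ge1\text{ for every cut}\Big\}.\tag{1}$$

By linear programming duality, $\nu$ is the fractional packing number of cuts. In particular, there are rational weights $\lambda_S\ge0$ with

$$\sum_S\lambda_S=1,\qquad\sum_{S:\,e\in\partial S}\lambda_S\le1/\nu\quad(e\in\mathcal E).\tag{2}$$

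The cuts of single nodes are disjoint, so $\nu\ge N$. Equality holds if $\mathcal G$ has a directed Hamiltonian cycle.

Let $\operatorname{dist}$ denote directed distance. The *mean diameter* $D$ is the largest average of $\operatorname{dist}(j_{l-1},j_l)$ over closed sequences of nodes. For a bidirectional graph it is the usual diameter. Removing closed subsequences one at a time shows that every sequence of nodes satisfies

$$\sum_{k=1}^K\operatorname{dist}(i_{k-1},i_k)\le DK+N^2.\tag{3}$$

## III. Problem Formulation

### A. Non-cooperative Game over Networks

Player $i$ chooses $x_i\in\mathbb R^{n_i}$ and has cost $J_i(x)$, where $x=(x_1,\dots,x_N)\in\mathbb R^n$. An NE is a profile at which no player can lower its cost alone. Put $F_i=\nabla_{x_i}J_i$ and $F=(F_1,\dots,F_N)$.

**Assumption 2.** The costs are $\mathcal C^2$. The map $F$ is $\iota$-Lipschitz and $\varepsilon$-strongly monotone, that is, $(x-y)^T(F(x)-F(y))\ge\varepsilon\|x-y\|^2$.

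These are the game assumptions of [1]. They give a unique NE $x^*$, with $F(x^*)=0$ and $\|x-x^*\|\le\|F(x)\|/\varepsilon$.

**Assumption 3.** $\|x^*\|_\infty\le R$, and $F$ is $r$-smooth with constant $M$ on the cube $\|x\|_\infty\le3R$.

Let $\mathcal F_r$ be the class of such games for given $\varepsilon,\iota,M,R$. For $r=1$, Assumption 3 adds only a bound on $x^*$. The lower bounds use the particular class $\mathcal F_r^0$ with $\varepsilon=1/2$, $\iota=M=N+2$ and $R=1$.

### B. DoS Attack Model

Time is divided into slots $t=1,2,\dots$. An *attack* specifies the set $\Xi^e$ of jammed slots of each channel $e$. A channel delivers nothing when jammed and is *open* otherwise. After each slot, both endpoints learn whether the channel was jammed. This corresponds to the attack flags of [1] and the acknowledgments of [12].

**Definition 1 (Attack Budget).** Given $T_a>1$ and $T_0\ge1$, an attack is *admissible* if

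$$|\Xi^e\cap[1,t]|\le T_0+t/T_a\qquad(e\in\mathcal E,\ t\ge1).\tag{4}$$

**Remark 1.** Condition (4) is weaker than the duration condition of [1] in two ways. It applies to each channel separately, and only to intervals that begin at the initial time. It describes adversaries that gain energy at rate $1/T_a$ and can store it without limit. No frequency condition is imposed. Budgets on all intervals are treated in Corollary 1.

### C. Main Objective

The players know $\mathcal G$, $r$ and the constants of the class. Fix an integer $b\ge1$.

**Definition 2 (Algorithms).** In a *digital algorithm*, each open channel carries $b$ bits per slot. The *view* of player $i$ at time $t$ consists of the function $J_i$ and the messages and flags obtained before slot $t$. Its action $x_i(t)$ and its messages in slot $t$ are arbitrary Borel functions of this view.

In a *query algorithm*, messages are unrestricted. Player $i$ learns about $J_i$ only by evaluating it and its derivatives at adaptively chosen points, at most $(t+1)^b$ of them by time $t\ge1$.

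Sampled consensus-based gradient schemes with real-valued messages are query algorithms. Ideal continuous-time channels are not covered.

**Problem 1.** Determine the best error $\|x(t)-x^*\|$ that can be guaranteed on $\mathcal F_r$ under a given attack. Determine also the values of $T_a$ for which exponential convergence can be guaranteed under all admissible attacks.

Only the actions actually played enter the error. The players are not required to estimate one another's actions.

### D. Motivating Example

Consider two players whose two channels are jammed alternately on the intervals $[\mu^k,\mu^{k+1})$, where $\mu>1$. Each channel is jammed for at most a fraction $\mu/(\mu+1)$ of the elapsed time, so $T_a=1+1/\mu$. Many bits get through, but the speaker changes only about $\log_\mu t$ times.

A player who knows $x^*$ to $p$ digits can send a Taylor model of its gradient that is accurate to about $rp$ digits at $x^*$. Each turn thus multiplies the accuracy by $r$ and the elapsed time by $\mu$. This suggests the threshold $T_a^*=1+1/r$, which Theorems 2 and 3 confirm.

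## IV. Optimally Resilient Distributed NE Seeking

### A. Algorithm Design

Set $p_0=0$ and

$$p_k=rp_{k-1}+1,\qquad R_k=R\,2^{-p_k},\qquad\beta_k=\frac{\varepsilon R_k}{2\sqrt n}.\tag{5}$$

Then $p_k-p_{k-1}=r^{k-1}$. Starting from $y_0=0$, stage $k\ge1$ works on the cube $Q_k=\{x:\|x-y_{k-1}\|_\infty\le R_{k-1}\}$.

1. Player $i$ divides $Q_k$ into $L^n$ equal subcubes. On each it forms the degree-$m$ Taylor polynomial of $F_i$ at the center and rounds the coefficients. The resulting model $\hat F_i^k$ must satisfy $\|\hat F_i^k-F_i\|_\infty\le\beta_k$ on $Q_k$. This model is the player's *stage-$k$ message*.
2. Once a player holds all $N$ stage-$k$ messages, it selects $y_k\in Q_k$ with $\max_j\|\hat F_j^k(y_k)\|_\infty\le\beta_k$ and begins stage $k+1$. The selection rule depends only on the messages, so all players obtain the same $y_k$.
3. Each player plays its own block of the latest $y_k$ it has computed.

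Messages are flooded. When a player creates a message or first receives it in full, it appends the message to a first-in-first-out queue on each outgoing channel. Each channel sends one bit per slot, repeats a jammed bit, and sends zero when its queue is empty. A message begins with a one and the name of its creator. The messages of each creator travel in order, so the receiver knows their stages and lengths.

**Proposition 1.** For a suitable constant $L$, the algorithm is well defined on $\mathcal F_r$. It satisfies $\|y_k-x^*\|_\infty\le R_k$, and each stage-$k$ message has a predetermined length of at most $Cr^{k-1}$ bits.

*Proof:* Suppose that $x^*\in Q_k$, which holds for $k=1$. Then $Q_k$ lies in the cube of Assumption 3, and the Taylor remainders are at most $C(R_{k-1}/L)^r$. Since $R_k=\frac12R^{1-r}R_{k-1}^r$, one choice of $L$ makes them at most $\beta_k/2$ for all $k$.

Because $F(x^*)=0$, each polynomial is bounded by $CR_{k-1}$ on its subcube. After the subcube is rescaled to $[-1,1]^n$, its coefficients are therefore bounded by $CR_{k-1}$. Rounding them to multiples of $c\beta_k$ adds an error of at most $\beta_k/2$. It takes $O(1+p_k-p_{k-1})=O(r^{k-1})$ bits.

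The point $x^*$ passes the test in step 2, so $y_k$ exists. Any point that passes has $\|F(y_k)\|\le2\sqrt n\beta_k$, and hence $\|y_k-x^*\|\le R_k$. ∎

The algorithm is digital with $b=1$. It evaluates $L^n$ points per stage and enters $O(t)$ stages by time $t$, so it is also a query algorithm for a suitable $b$.

### B. Convergence Analysis under an Arbitrary Attack

**Definition 3 (Barriers and Chains).** Fix an attack, players $i\ne j$, and integers $0\le t'\le t''$. A *barrier* from $i$ to $j$ over $(t',t'')$ is a family of sets

$$S_{t'+1}\subseteq\dots\subseteq S_{t''}\subset\mathcal V,$$

each containing $i$ and not $j$. The family is empty if $t'=t''$. A *leak* is a pair consisting of a slot $\tau$ with $t'<\tau<t''$ and a channel $(u,v)$ open in that slot, such that $u\in S_\tau$ and $v\notin S_{\tau+1}$.

A *chain* of length $K\ge1$ to time $t$ consists of times $0=t_0\le\dots\le t_K=t$, players $i_0,\dots,i_K$ with $i_{k-1}\ne i_k$, and barriers from $i_{k-1}$ to $i_k$ over $(t_{k-1},t_k)$. The number of leaks of the $k$th barrier is denoted by $\ell_k$.

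For $s\ge1$, define

$$P_s(t)=\min_{\text{chains to }t}\ \sum_{k=1}^Ks^{K-k}(1+\ell_k).\tag{6}$$

Taking $K=1$ gives $P_s(t)\le1+Et$. The *critical smoothness* of the attack is

$$r^*=\inf\{s\ge1:\ \liminf_{t\to\infty}P_s(t)/t>0\}\in[1,\infty].$$

We first show that the algorithm is held back only by chains.

**Proposition 2.** Under any attack, for every player $i$ and time $t$ there is a chain to $t$, of some length $K$, such that the algorithm satisfies

$$\|x_i(t)-x_i^*\|_\infty\le2R\,2^{-p_K/r},\qquad\sum_{j\le k}(1+\ell_j)\le Cp_k\quad(1\le k\le K).\tag{7}$$

*Proof:* Let $g_j^k\le\infty$ be the time at which player $j$ creates its stage-$k$ message, so $g_j^1=1$. Choose $K$ with $g_i^K\le t<g_i^{K+1}$. Player $i$ is playing its block of $y_{K-1}$, which gives the first inequality.

Construct the chain backward from $(i_K,t_K)=(i,t)$, keeping $t_k<g_{i_k}^{k+1}$. At time $t_k$, player $i_k$ lacks the stage-$k$ message of some other player $i_{k-1}$. Put $t_{k-1}=\min\{t_k,g_{i_{k-1}}^k-1\}$, and let $S_\tau$ be the set of players holding that message at time $\tau$. This is a barrier, and the construction ends with $t_0=0$.

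At a leak of the $k$th barrier, the channel is open and its queue is nonempty. Hence one queued bit is delivered. No message of stage $k+2$ or later exists yet, because $i_k$ has not created its stage-$(k+1)$ message. Thus $\ell_1+\dots+\ell_k$ is at most $E$ times the total length of all messages of stages up to $k+1$. This is $O(p_{k+1})=O(p_k)$. Finally, $k\le p_k$. ∎

Next we construct games in which chains hold back every algorithm. They are small perturbations of a Cournot game. Take scalar actions; any additional coordinates can be given the separate cost $\frac12\|\cdot\|^2$.

Fix *owners* $o_1,o_2,\ldots\in\mathcal V$ and integers $q_1,q_2,\ldots\ge2$. Player $o_k$ holds a *table*

$$X_k:[q_1]\times\dots\times[q_{k-1}]\to[q_k].$$

The tables determine a path $w_k=X_k(w_{<k})$, where $w_{<k}=(w_1,\dots,w_{k-1})$. For a small constant $\kappa\le1/4$, set

$$\rho_0=1,\qquad\gamma_k=\kappa k^{-2}\rho_{k-1}^r,\qquad\rho_k=\frac{\gamma_k}{4(N+1)q_k}.\tag{8}$$

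Let $A=I+\mathbf 1\mathbf 1^T$. Every entry of $A^{-1}=I-\mathbf 1\mathbf 1^T/(N+1)$ has absolute value between $1/(N+1)$ and $1$. For a word $\mathbf u$ of length $k-1$ and $a\in[q_k]$, define centers

$$z_\emptyset=0,\qquad z_{\mathbf ua}=z_{\mathbf u}+\frac{a\gamma_k}{q_k}A^{-1}e_{o_k},$$

where $e_i$ is the $i$th unit vector. The *cell* of a word of length $k$ is the open cube of radius $\rho_k$ about its center. Each child cell lies within $\rho_{k-1}/2$ of its parent's center in the maximum norm. The centers of distinct children differ by at least $4\rho_k$ in every coordinate. In particular, cells of the same depth are disjoint.

Let $\chi$ be a smooth function that equals one on $[-\frac12,\frac12]^N$ and has compact support in $(-1,1)^N$. Define

$$\psi_k(x)=\sum_{|\mathbf u|=k-1}\frac{X_k(\mathbf u)\gamma_k}{q_k}\,(x-z_{\mathbf u})_{o_k}\,\chi\Big(\frac{x-z_{\mathbf u}}{\rho_{k-1}}\Big),$$

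$$J_i(x)=x_i\sum_{j=1}^Nx_j-\sum_{k:\,o_k=i}\psi_k(x).\tag{9}$$

The cost $J_i$ depends only on the tables owned by $i$.

**Lemma 2.** For sufficiently small $\kappa=\kappa(N,r)$, every game (9) belongs to $\mathcal F_r^0$. If $|x_i-x_i^*|<\rho_k$ for some $i$, then $w_k$ is the unique $a$ that minimizes $|x_i-(z_{w_{<k}a})_i|$.

*Proof:* The terms of $\psi_k$ have disjoint supports. Its derivatives of order $j$ are therefore bounded by $C_j\kappa k^{-2}\rho_{k-1}^{r+1-j}$. Hence the series (9) converges with all derivatives up to order $\max\{2,m+1\}$. The increments of the derivatives of order $m+1$ are at most

$$C\kappa k^{-2}\rho_{k-1}^{r-m}\min\{1,\|x-y\|/\rho_{k-1}\}\le C\kappa k^{-2}\|x-y\|^{r-m}.$$

Thus $F(x)-Ax$ is $C\kappa$-Lipschitz and $r$-smooth with constant $C\kappa$. The eigenvalues of $A$ are $1$ and $N+1$, so the bounds on $\varepsilon,\iota,M$ hold for small $\kappa$.

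The point $z=\sum_k(w_k\gamma_k/q_k)A^{-1}e_{o_k}$ satisfies $\|z-z_{w_{\le k}}\|_\infty\le\rho_k/2$ for all $k\ge0$. Consequently $\partial_{o_k}\psi_k(z)=w_k\gamma_k/q_k$, and $F(z)=0$. So $x^*=z$ and $\|x^*\|_\infty\le1/2$. The last claim follows from the separation $4\rho_k$ of the centers. ∎

**Proposition 3.** Fix an attack, a chain of length $K$ to time $t$, and an integer $k_0\ge0$. Suppose that

$$o_{k_0+k}=i_{k-1},\qquad q_{k_0+k}=2^{b\ell_k}\big(20bEk(t_k+1)\big)^{b+8}\quad(1\le k\le K).\tag{10}$$

Draw all table entries independently and uniformly. Then every digital algorithm, even one that knows the attack in advance, satisfies $\|x(t)-x^*\|\ge\rho_{k_0+K}$ with probability at least $1/2$. If the chain has no leaks, the same holds for every query algorithm. Moreover,

$$\ln\frac1{\rho_{k_0+K}}\le r^K\ln\frac1{\rho_{k_0}}+C\sum_{k=1}^Kr^{K-k}\big(\ell_k+\ln(k_0+K+t+1)\big).\tag{11}$$

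*Proof:* Inequality (11) follows by iterating (8). For the probability bound, condition on the first $k_0$ tables and renumber the remaining ones from $1$. By Lemma 2, it suffices to show that a guess of $w_K$, computed from $w_{<K}$ and $x_{i_K}(t)$, is correct with probability at most $1/2$. Put $\delta_k=1/(20k^2)$, so that $3\sum_k\delta_k<1/4$. There are four steps, and the first three concern digital algorithms.

**Step i): what crosses a barrier.** Let $\omega_j$ be the collection of tables owned by $j$. Let $\Pi_k$ record the messages received by $i_k$ before slot $t_k$ and those it sent on open channels up to and including slot $t_k$. This record has $B_k\le bEt_k$ bits. Put

$$W_k=\big(\Pi_k,\ X_1,\dots,X_k,\ (\omega_j)_{j\ne i_k}\big).$$

The view of $i_k$ at time $t_k$, and hence $\Pi_k$, is a function of $W_{k-1}$ and the $b\ell_k$ bits carried by the leaks of the $k$th barrier. Indeed, $W_{k-1}$ allows all players other than $i_{k-1}$ to be simulated through slot $t_{k-1}$. In a later slot $\tau<t_k$, every message to a player outside $S_{\tau+1}$ either comes from outside $S_\tau$ or is a leak. Induction on $\tau$ proves the claim.

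**Step ii): few entries of the next table are revealed.** For $0\le k<K$, let $\Delta_k$ be the total variation distance between the laws of $(W_k,w_{k+1})$ and $(W_k,U)$, where $U$ is independent and uniform on $[q_{k+1}]$. Then $\Delta_0=0$.

Let $1\le k<K$. Given $X_{<k}$, the collection $\omega_{i_k}$ is independent of the other collections. Each event $\{\Pi_k=\pi\}$ is the intersection of a condition on $\omega_{i_k}$ with a condition on the others: each side must produce its part of $\pi$ when fed the other part. The independence therefore persists given $(X_{<k},\Pi_k)$.

Table $X_{k+1}$ belongs to $i_k$, whereas $X_k$ does not. It follows that

$$\Delta_k=\mathbb E\,d_{w_k},$$

where $d_a$ is the distance from uniform of the law of $X_{k+1}(w_{<k},a)$ given $(X_{<k},\Pi_k)$.

Call the value of $\Pi_k$ *typical* if its probability given $X_{<k}$ is at least $\delta_k2^{-B_k}$. It is atypical with probability at most $\delta_k$. Let $\mathcal L=\{a:d_a>\delta_k\}$ for typical values, and $\mathcal L=\emptyset$ otherwise. Lemma 1 gives

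$$|\mathcal L|\le(B_k+1/\delta_k)/\delta_k^2.$$

**Step iii): the path misses those entries.** By Step i, $\mathcal L$ is a function of $W_{k-1}$ and the leaked bits. Take its union over all $2^{b\ell_k}$ values of these bits. The union depends only on $W_{k-1}$, and by (10) it has at most $\delta_kq_k$ elements. It contains $w_k$ with probability at most $\Delta_{k-1}+\delta_k$. Hence

$$\Delta_k\le\Delta_{k-1}+3\delta_k,$$

and $\Delta_{K-1}<1/4$. By Step i again, the final guess lies in a set of at most $2^{b\ell_K}$ values determined by $W_{K-1}$. It is correct with probability at most $\Delta_{K-1}+\delta_K<1/2$.

**Step iv): query algorithms.** Suppose there are no leaks. Let $\mathcal B_k$ be the event that $i_k$ has queried the cell of $w_{\le k}$ by time $t_k$, with $\mathcal B_0=\emptyset$. Fix all table entries except $w_k=X_k(w_{<k})$. This entry affects only $J_{i_{k-1}}$, and only on a compact subset of the cell of $w_{<k}$.

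The run is independent of this entry until $i_{k-1}$ first queries that cell. So the occurrence of $\mathcal B_{k-1}$ does not depend on it. Outside $\mathcal B_{k-1}$, neither does the run through slot $t_{k-1}$. Since the barrier has no leaks, neither do the queries and actions of $i_k$ up to time $t_k$.

The child cells are disjoint and $w_k$ is uniform, so

$$\Pr(\mathcal B_k\setminus\mathcal B_{k-1})\le(t_k+1)^b/q_k\le\delta_k.$$

For the same reason, the final guess is correct with probability at most $\Pr(\mathcal B_{K-1})+1/q_K<1/2$. ∎

We can now state the first main result.

**Theorem 1.** Let Assumptions 1–3 hold, and fix any attack.

(1) On $\mathcal F_r$, the algorithm of Section IV-A satisfies

$$\|x(t)-x^*\|\le C\exp\big(-cP_r(t)/\ln(t+1)\big).$$

It also satisfies $\|x(t)-x^*\|\le C\exp(-cP_s(t))$ for $s=1$ and for each fixed $s\in[1,r)$.

(2) For every digital algorithm and every $t$, some game in $\mathcal F_r^0$ has

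$$\|x(t)-x^*\|\ge\exp\big(-CP_r(t)\ln(t+1)\big).$$

(3) If $r>r^*$, the algorithm of Section IV-A converges exponentially on $\mathcal F_r$. If $r<r^*$, every digital algorithm fails to converge exponentially on some game in $\mathcal F_r^0$.

The negative statements include algorithms that know the attack in advance.

*Proof:* **Step i): upper bounds.** Apply Proposition 2 to each player. Its chain gives $P_1(t)\le Cp_K$. If $r>1$, it also gives

$$P_s(t)\le C\sum_{k=1}^Ks^{K-k}r^k\qquad(s\ge1).\tag{12}$$

For $s<r$, the right side is $O(p_K)$. For $s=r$, it is $O(Kp_K)$. In the latter case, either $p_K\ge t\ge cP_r(t)$, or $r^{K-1}\le p_K<t$ and $K\le C\ln(t+1)$. The first inequality of (7) now gives (1).

**Step ii): a fixed time.** Apply Proposition 3 with $k_0=0$ to a chain attaining $P_r(t)$. Since $K\le P_r(t)\le1+Et$, inequality (11) gives (2).

**Step iii): critical smoothness.** If $r>r^*$, then $P_s(t)$ grows linearly for some $s<r$, and (1) applies.

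If $r<r^*$, fix $s\in(r,r^*)$, so that $\liminf P_s(t)/t=0$. We choose the owners and table sizes in successive blocks. Suppose the first $k_0$ are fixed. Take a large $t$ with $P_s(t)/t$ small, and append the block (10) of a chain attaining $P_s(t)$. Since $s^{K-1}\le P_s(t)\le t$, inequality (11) gives

$$\ln(1/\rho_{k_0+K})\le CP_s(t)+O\big(t^{\ln r/\ln s}\ln^2t\big).$$

Only the last term depends on the earlier blocks. For the $j$th block we can therefore choose $t=t^{(j)}\ge j$ so that the right side is at most $t^{(j)}/j$.

Each event $\|x(t^{(j)})-x^*\|\ge e^{-t^{(j)}/j}$ has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1/2$. Any such realization is the required game. ∎

**Remark 2.** Let $Z(t)$ count the slots up to $t$ whose open channels form a strongly connected graph on $\mathcal V$. In any chain to $t$, each such slot is an endpoint $t_k$, or enlarges a barrier set, or contains a leak. A barrier is enlarged at most $N-2$ times. Hence

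$$P_1(t)\ge Z(t)/N.\tag{13}$$

The duration condition of [1] gives $Z(t)\ge(1-1/T_a)t-T_0$. All attacks allowed there thus have $r^*=1$, which explains why smoothness plays no role in that setting.

### C. The Sharp Attack Duration Threshold

The worst admissible attack is described by a continuous scheduling problem.

**Definition 4 (Plans).** A *plan* of depth $K$ consists of players $i_0,\dots,i_K$ with $i_{k-1}\ne i_k$, and real numbers $\theta_k$ and $a_v^k$ with $\theta_0=1$. At each *level* $1\le k\le K$, they satisfy

$$\theta_{k-1}=a_{i_{k-1}}^k\le a_v^k\le a_{i_k}^k=\theta_k\qquad(v\in\mathcal V),\tag{14}$$

$$T_a\sum_{l\le k}(a_v^l-a_u^l)^+\le a_v^k\qquad((u,v)\in\mathcal E).\tag{15}$$

Here $a_v^k$ is the time at which news from $i_{k-1}$ is allowed to reach $v$. Channel $(u,v)$ is jammed on $[a_u^k,a_v^k)$. Constraint (15) says exactly that its jamming time before any instant $\theta$ is at most $\theta/T_a$, since it suffices to check the ends of the jamming intervals.

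Let $\Gamma_K$ be the largest possible $\theta_K$. For each sequence of players this is a linear program. It is bounded, because (15) gives $a_v^k\le a_u^kT_a/(T_a-1)$ along each channel.

Levels of zero duration are allowed, so $\Gamma_K$ is nondecreasing. A rescaled final segment of a plan is a plan, so $\Gamma_{K+H}\le\Gamma_K\Gamma_H$. By Fekete's lemma we may define

$$\Lambda(T_a)=\lim_{K\to\infty}\Gamma_K^{1/K}=\inf_K\Gamma_K^{1/K},\qquad T_a^*(r)=\sup\{T_a>1:\Lambda(T_a)>r\}.\tag{16}$$

The proof of Theorem 3 shows that the last set is nonempty.

**Proposition 4.** Under Assumption 1, the following hold.

(a) If $s>\Lambda(T_a)$, every admissible attack has $P_s(t)\ge ct/(T_0+2)$.

(b) If $1<s<\Lambda(T_a)$, some admissible attack has an infinite chain without leaks such that $t_k\ge\lfloor s^k\rfloor$ for $k\ge1$. This attack has $O(\ln t)$ jamming intervals up to time $t$.

(c) If $1<T_a'<T_a$, then $\Lambda(T_a')\ge\Lambda(T_a)^{T_a/T_a'}$.

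(d) $T_a^*(1)=\nu$, and every admissible attack satisfies

$$NP_1(t)\ge(1-\nu/T_a)t-\nu T_0.\tag{17}$$

*Proof:* (a) Take any chain to $t$. Put $a_{i_{k-1}}^k=t_{k-1}$. For every other $v$, let $a_v^k$ be its first time of membership in the $k$th barrier, or $t_k$ if there is none. For a channel $(u,v)$, each slot $\tau$ with $a_u^k<\tau<a_v^k-1$ is either jammed or a leak.

Consider the barriers $k+1,\dots,k+H$, and set

$$\Theta=T_a\Big(T_0+\sum_{l=k+1}^{k+H}(2+\ell_l)\Big).$$

By (4), for $k<k'\le k+H$,

$$T_a\sum_{l=k+1}^{k'}(a_v^l-a_u^l)^+\le a_v^{k'}+\Theta.$$

Adding $\Theta$ to all these times and dividing by $t_k+\Theta$ therefore produces a plan. Hence $t_{k+H}\le\Gamma_H(t_k+\Theta)$.

Choose $H$ with $\Gamma_H\le s^H$. Divide the chain, from its end, into blocks of $H$ barriers; the earliest block may be shorter. Iterating the last inequality gives

$$t\le s^HT_a(T_0+2)\sum_{k=1}^Ks^{K-k}(1+\ell_k).$$

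(b) Call a plan *fast* if $\theta_k\ge s^k$ at all its levels. Suppose there is no fast plan of depth $H$. Then every plan of depth at least $H$ has a level $k\le H$ with $\theta_k<s^k$. Cutting there and repeating on the rescaled remainder gives $\Gamma_K\le\Gamma_Hs^K$ for all $K$. This contradicts $s<\Lambda$. Fast plans thus exist at every depth, and compactness gives an infinite one.

Jam $(u,v)$ in slot $\tau$ when $[\tau,\tau+1)\subseteq[a_u^k,a_v^k)$ for some $k$. At most $(t+1)/T_a$ of the first $t$ slots are jammed, so (4) holds. Each level contributes at most one interval per channel, and only $O(\ln t)$ levels begin by time $t$.

Put $t_0=0$ and $t_k=\lfloor\theta_k\rfloor$, and define the $k$th barrier by $S_\tau=\{v\ne i_k:a_v^k\le\tau\}$. If $t_{k-1}<\tau<t_k$, $u\in S_\tau$ and $v\notin S_{\tau+1}$, then $a_u^k\le\tau$ and $a_v^k\ge\tau+1$. The channel is jammed, so there are no leaks.

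(c) Raise all times in a plan to the power $\gamma=T_a/T_a'$. For $l\le k$,

$$\big((a_v^l)^\gamma-(a_u^l)^\gamma\big)^+\le\gamma(a_v^k)^{\gamma-1}(a_v^l-a_u^l)^+.$$

The result is therefore a plan for $T_a'$.

(d) Let $\xi$ be optimal in (1). In a slot that is not strongly connected, an entire cut is jammed, so the jammed channels have $\xi$-weight at least one. By (4), $t-Z(t)\le\nu(T_0+t/T_a)$. With (13), this proves (17). If $T_a>\nu$, it follows that $\Lambda=1$, because the attack in (b) would have $P_1(t_k)\le k=o(t_k)$.

If $T_a<\nu$, put $\mu=\nu/T_a$. Divide each interval $[\mu^h,\mu^{h+1})$ in the proportions $\lambda_S$ of (2). Make each piece a level from a player in $S$ to a player outside $S$. Let $a_v^k$ be its left endpoint for $v\in S$ and its right endpoint otherwise. Connect these levels by levels of zero duration where needed.

Before $\theta\in[\mu^h,\mu^{h+1})$, each channel is jammed for at most $\mu^{h+1}/\nu\le\theta/T_a$. This is a plan that grows by the factor $\mu$ within $2^{N+1}$ levels, so $\Lambda>1$. ∎

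Parts (a) and (b) show that $\Lambda(T_a)$ is the supremum of $r^*$ over admissible attacks. The second main result follows.

**Theorem 2.** Let Assumptions 1–3 hold, and let attacks be constrained by (4).

(1) If $T_a>T_a^*(r)$, there are $\varsigma,\eta>0$ such that the algorithm of Section IV-A satisfies

$$\|x(t)-x^*\|\le\varsigma e^{-\eta t}$$

for all games in $\mathcal F_r$, all admissible attacks and all $t$.

(2) If $1<T_a<T_a^*(r)$, then

$$\alpha=\frac{\ln r}{\ln\Lambda(T_a)}<1.$$

For every $\zeta>0$ there is an admissible attack, with $O(\ln t)$ jamming intervals up to time $t$, with the following property. For every digital or query algorithm, some game in $\mathcal F_r^0$ has

$$\|x(t)-x^*\|\ge\exp(-t^{\alpha+\zeta})\quad\text{for infinitely many }t.$$

(3) In case (2), if $r>1$ and $0<\zeta<\alpha$, the algorithm of Section IV-A satisfies $\|x(t)-x^*\|\le C\exp(-ct^{\alpha-\zeta})$ on $\mathcal F_r$ under every admissible attack.

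*Proof:* (1) If $r>1$, Proposition 4(c) gives $\Lambda(T_a)<r$. Choose $s$ strictly between them and combine Proposition 4(a) with Theorem 1(1). If $r=1$, then $T_a>\nu$, and (17) applies instead.

(2) Proposition 4(c) shows that $\Lambda$ is nonincreasing, so $\Lambda(T_a)>r$. Choose $s\in(r,\Lambda)$ with $\ln r/\ln s<\alpha+\zeta$, and take the attack of Proposition 4(b). Use (10), with $k_0=0$, along its entire infinite chain. Since $s^K\le t_K+1$, inequality (11) gives

$$\ln(1/\rho_K)\le C(t_K+1)^{\ln r/\ln s}\ln^2(t_K+1).$$

Apply Proposition 3 to each initial segment of the chain, and then the reverse Fatou lemma.

(3) Choose $s>\Lambda$ with $\ln r/\ln s\ge\alpha-\zeta$. Proposition 4(a) and (12) give $ct\le P_s(t)\le Cs^K$ for the chain of Proposition 2. Hence $p_K\ge r^{K-1}\ge ct^{\alpha-\zeta}$, and (7) completes the proof. ∎

**Remark 3.** The threshold does not involve $\varepsilon,\iota,M,R,b$ or the dimensions. The rate $\eta$ does depend on the class and the budget, and the factor $L^n$ can make it very small. The attacks in (2) have an average frequency that tends to zero. The upper bounds hold for every realized attack, so they also cover adversaries who observe the players' states.

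### D. Evaluation of the Threshold

**Theorem 3.** Let Assumption 1 hold.

(1) $T_a^*(1)=\nu\ge N$, and $T_a^*(r)\to\nu$ as $r\downarrow1$.

(2) For $r>1$,

$$1+r^{-1/D}\le T_a^*(r)\le\sum_{j=0}^{E-1}r^{-j/D}.\tag{18}$$

In particular, $T_a^*(r)=1+(1+o(1))r^{-1/D}$ as $r\to\infty$.

(3) The upper bound in (18) is an equality for the following graphs.

| Graph | $E$ | $D$ |
|---|---|---|
| Directed cycle | $N$ | $N-1$ |
| Bidirectional path | $2N-2$ | $N-1$ |
| Bidirectional star, $N\ge3$ | $2N-2$ | $2$ |

*Proof:* Part (1) follows from Proposition 4(d) and (16). For the rest, put $\mu=r^{1/D}>1$.

**Step i): upper bound.** Let $T_a=\sum_{j=0}^{E-1}\mu^{-j}$, so that $1<T_a<E$. We show that $\Lambda(T_a)\le r$.

In level $k$ of a plan, take a shortest path $v_0,\dots,v_d$ from $i_{k-1}$ to $i_k$, and put $c_h=\max_{j\le h}a_{v_j}^k$. The $d$ possibly empty *steps* $[c_{h-1},c_h)$ partition the level. Channel $(v_{h-1},v_h)$ is jammed throughout its step, and we charge the length of the step to it.

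Let $\phi_e$ be the total charge of $e$ so far, plus $1/(E-T_a)$. Consider a step charged to $e$ that ends at time $\theta$. The charges then sum to $\theta-1$, and the charge of $e$ is at most $\theta/T_a$. Therefore

$$(T_a-1)\phi_e\le\sum_{f\ne e}\phi_f.\tag{19}$$

We claim that after $h$ steps in total, the channels can be numbered $0,\dots,E-1$ so that $\phi_j\le C_1\mu^{h-j}$. This holds initially for a suitable $C_1$. After the next step, give the charged channel the number $0$ and keep the order of the others. Their numbers rise by at most one, so their bounds persist. By (19), the charged channel satisfies

$$\phi_e\le\frac{C_1}{T_a-1}\sum_{j=0}^{E-2}\mu^{h-j}=C_1\mu^{h+1}.$$

This proves the claim. By (3), a plan of depth $K$ has at most $DK+N^2$ steps. Thus $\Gamma_K\le C\mu^{DK}$ and $\Lambda(T_a)\le r$.

**Step ii): lower bound.** Repeat a closed sequence of players whose mean distance is $D$. In a level from $i$ to $j$, set

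$$a_v^k=\theta_{k-1}\,\mu^{\min\{\operatorname{dist}(i,v),\operatorname{dist}(i,j)\}}.\tag{20}$$

In each level, a channel is jammed for one step $[\mu^h,\mu^{h+1})$ or not at all. Suppose that any two steps in which the same channel is jammed have indices at least $g$ apart. At the end $\theta$ of such a step, its jamming time is at most

$$\theta\,\frac{1-\mu^{-1}}{1-\mu^{-g}}.$$

We then have a plan for $T_a=\sum_{j=0}^{g-1}\mu^{-j}$ with growth rate $\mu^D=r$. Proposition 4(c) gives $T_a^*(r)\ge\sum_{j=0}^{g-1}\mu^{-j}$.

One can always take $g=2$. The channels jammed in the last step of a level start at distance $\operatorname{dist}(i,j)-1$ from $i$, whereas those jammed in the next step start at $j$.

**Step iii): equality cases.** On the directed cycle, let each player be followed by its predecessor. On the path, alternate between the two ends. On the star, visit the leaves cyclically, and modify (20) by giving all leaves other than $i,j$ the same time as the hub. In each case the channels are jammed one at a time in a fixed cyclic order, so $g=E$. ∎

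The number $\nu$ is also decisive for budgets imposed on all intervals. In the estimate of [1], the constant $T_0$ enters only through a prefactor $e^{O(T_0)}$. The next result says exactly when such an estimate is possible for per-channel budgets.

**Corollary 1.** Let Assumptions 1–3 hold, and fix $r$ and $T_a$. Suppose each channel is jammed in at most $T_0+h/T_a$ of any $h$ consecutive slots. Consider a guarantee

$$\|x(t)-x^*\|\le\varsigma\,e^{\varsigma'T_0-\eta t}\qquad(t\ge1,\ T_0\ge1),$$

with positive constants independent of $T_0$, the game and the attack. If $T_a>\nu$, the algorithm of Section IV-A provides it on $\mathcal F_r$. If $T_a\le\nu$, no digital or query algorithm provides it on $\mathcal F_r^0$.

*Proof:* For $T_a>\nu$, use (17) and Theorem 1(1).

For $T_a\le\nu$, choose an integer $T_0$ such that all $\lambda_ST_0$ are integers. With period $T_0$, jam each cut $\partial S$ in turn for $\lambda_ST_0$ consecutive slots. By (2), this respects the budget.

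Fix an integer $j>\varsigma'/\eta$. The jammed cuts, joined by empty barriers, form a chain to $t=jT_0$ with no leaks and length at most $2^{N+1}j$. By Proposition 3, the worst-case error at that time is at least $(T_0+1)^{-C_j}$. The proposed guarantee is exponentially small in $T_0$, a contradiction for large $T_0$. ∎

## V. Numerical Examples

The values below are evaluations of the formulas in Section IV.

**Example 1 (Directed Cycles).** The critical jamming fraction per channel, $1/T_a^*(r)$, is as follows.

| Players | $r=1$ | $r=2$ | $r=4$ | $r=16$ |
|---|---|---|---|---|
| $N=2$ | 50.0% | 66.7% | 80.0% | 94.1% |
| $N=3$ | 33.3% | 45.3% | 57.1% | 76.2% |
| $N=5$ | 20.0% | 27.5% | 35.6% | 51.6% |
| $N=10$ | 10.0% | 13.8% | 18.2% | 27.8% |

Suppose five players face adversaries with $T_a=4$. Under the game assumptions of [1], no digital or query algorithm can guarantee exponential convergence. Adding channels does not help, because $\nu$ remains $5$. If the Jacobian of $F$ is also Lipschitz, one bit per slot on the cycle suffices.

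**Example 2 (Beyond the Threshold).** For two players, $\Lambda(T_a)=1/(T_a-1)$ when $1<T_a<2$. If each channel may be jammed 80% of the time, then $\Lambda=4$. Exponential convergence is achievable for $r>4$. For $r=2$, the optimal worst-case error is $\exp(-t^{1/2+o(1)})$, in the sense of Theorem 2(2)–(3).

## VI. Conclusion

For strongly monotone games over slotted channels with attack flags, the limit of resilience is set jointly by the network and the smoothness of the costs. Chains of cuts determine the optimal number of correct digits under every attack, up to logarithmic factors. Under cumulative per-channel budgets, they give the exact threshold for exponential convergence on every strongly connected digraph. The cases $r=r^*$ and $T_a=T_a^*(r)$ are not decided here. It also remains to reach the threshold without flags at the senders, and with constants that are polynomial in the dimension.
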